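# Boundary smoothness and the critical step size of the ergodic auxiliary problem method

Claude

*Autonomous unpublished manuscript*

**Abstract** Hai proved that the weighted averages of the auxiliary problem iterates converge for a pseudo-monotone, concave-convex, $\tau$-Hölder bifunction if $\sum\lambda_n=\infty$ and $\sum\lambda_n^{2/(2-\tau)}<\infty$. We find the best exponent for the method without splitting, when $0<\tau<1$, the steps are nonincreasing and the feasible set is a compact convex body with $C^{1,\alpha}$ boundary. It equals $1+\theta$, where
$$\theta=\min\Big\{\frac{2\tau}{1+\tau},\ \tau+\frac{\alpha\tau(1-\tau)}{1+\alpha-\tau}\Big\}.$$
Every smaller exponent is sufficient. Conversely, on a fixed $C^{1,\alpha}$ body in $\mathbb R^4$, every nonincreasing null sequence with $\sup_n n\lambda_n^{1+\theta}=\infty$ gives divergent averages for some monotone bifunction of this class. The endpoint exponent is left open.

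**Keywords** Equilibrium problem · auxiliary problem · ergodic method · Hölder continuity · step size

**Mathematics Subject Classification** 65K15 · 90C25 · 90C33

## 1 Introduction

Let $C\subset\mathbb R^m$ be closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We write $S$ for the solution set of the problem
$$\text{find }x\in C\text{ such that }f(x,y)\ge0\quad\forall y\in C.\tag*{$EP(f,C)$}$$
Minimization problems, variational inequalities and Nash games can all be put in this form [3].

With a symmetric positive definite matrix $A$, the auxiliary problem method [9] reads
$$x^{n+1}=\operatorname{argmin}\{\lambda_nf(x^n,y)+\tfrac12\langle A(y-x^n),y-x^n\rangle:y\in C\}.\tag1$$
Its iterates may fail to converge even when $f$ is monotone. Following Bruck [4] and Passty [10], one therefore considers the averages
$$z^N=\frac1{\Sigma_N}\sum_{n=1}^N\lambda_nx^n,\qquad \Sigma_N=\sum_{n=1}^N\lambda_n;\tag2$$
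see [1] for equilibrium problems.

Hai [7] studied a splitting version of (1) for $f=f_1+f_2$. His Corollary 1 is the case $f_2=0$. It gives convergence when $f$ is pseudo-monotone, concave-convex and $\tau$-Hölder, $S\neq\emptyset$, and
$$\sum\lambda_n=\infty,\qquad\sum\lambda_n^{2/(2-\tau)}<\infty.$$
(We read his statements as concerning the averages, as his proof does.) Hai and Vinh [8] gave further splitting methods under Hölder continuity. Duc and Le [5] avoided that assumption with a different, subgradient-based scheme. For (1) with predetermined steps and $\tau<1$, we know of no published improvement of the exponent $2/(2-\tau)$, and of no lower bound.

We ask how far Hai's corollary can be improved. The answer depends on the smoothness of the boundary of $C$, which plays no role in these papers. For $0<\tau<1$ and $0<\alpha\le1$, put
$$\theta=\min\Big\{\frac{2\tau}{1+\tau},\ \tau+\frac{\alpha\tau(1-\tau)}{1+\alpha-\tau}\Big\}.\tag3$$
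We show that $1+\theta$ is the critical exponent for nonincreasing steps over the class of compact convex bodies with $C^{1,\alpha}$ boundary. The two terms in (3) exchange roles at $\tau=1/(1+\alpha)$. For example, take $\tau=\frac12$, smooth boundaries and $\lambda_n=n^{-\beta}$. Hai's condition is $\beta>\frac34$, and the true threshold is $\frac35$.

Near a smooth boundary, a convex Hölder function can be very steep only in directions close to the normal. Concavity of $f(\cdot,y)$ then limits how steep $f(x^{n+1},\cdot)$ can be at a point selected by the previous step. The counterexample attains this limit along a cycle of three points next to the boundary, and each turn of the cycle moves the iterate slightly along a flat direction.

Section 2 contains definitions and an estimate for convex functions. Section 3 proves convergence below the critical exponent, and Section 4 proves divergence above it.

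## 2 Preliminaries

**Definition 1** A bifunction $f$ is

(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(b) *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(c) *concave-convex* if every $f(\cdot,y)$ is concave and every $f(x,\cdot)$ is convex.

We write $\|f\|_\tau$ for the $\tau$-Hölder constant of $f$ on $C\times C$, and $a_+=\max\{a,0\}$.

**Proposition 1** (See [6, 11]) Let $C$ be nonempty, compact and convex, and let $f$ be continuous and concave-convex. Then $\max_x\min_yf=\min_y\max_xf$. If $f$ vanishes on the diagonal, then $S\ne\emptyset$.

**Definition 2** A *$C^{1,\alpha}$ body* is a compact convex set with nonempty interior whose boundary is locally the graph of a function with $\alpha$-Hölder gradient.

Until the end of Section 3, $C$ is such a body. After an affine change of variables and a constant rescaling of the steps, we may assume that $A=I$, $0\in\operatorname{int}C$ and $\operatorname{diam}C\le\frac12$.

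Let $\mu(x)=\inf\{a>0:x\in aC\}$ be the gauge of $C$. It is convex, Lipschitz and of class $C^1$ off the origin. There is $H>0$ such that, whenever $\frac12\le\mu(x)\le1$,
$$\mu(y)\le\mu(x)+\langle\nabla\mu(x),y-x\rangle+H\|y-x\|^{1+\alpha}\quad\forall y\in\mathbb R^m.\tag4$$

Define
$$\gamma_0=\frac{1-\tau}\alpha-\tau,\qquad\Theta(\gamma)=\frac{\tau(2+\gamma)}{1+\tau+\gamma}.$$
Then $\theta=\Theta((\gamma_0)_+)$. Fix $\gamma>(\gamma_0)_+$ and put $\vartheta=\Theta(\gamma)$. This number lies in $(\tau,\theta)$ and can be taken arbitrarily close to $\theta$. For $0<d\le1$, the number $\kappa=\kappa(d)=d^{(1-\tau)/(1+\tau+\gamma)}\le1$ satisfies
$$(\kappa d)^\tau=d^\vartheta,\qquad\kappa^{-\gamma}d=\kappa d^\vartheta.\tag5$$
In Sections 2 and 3, $K$ denotes varying constants that depend only on $C,\tau,\alpha,\gamma$ and a Hölder constant $Q$.

**Lemma 1** Let $h:C\to\mathbb R$ be convex and $\tau$-Hölder with constant $Q$, and let $x,y\in C$.

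(a) If $0<\nu\le1$ and $\mu(x)-\mu(y)\ge\nu\|x-y\|$, then $h(y)-h(x)\le K\nu^{-\gamma}\|x-y\|$.

(b) In all cases, $h(y)-h(x)\le K\|x-y\|^\vartheta+K(\mu(y)-\mu(x))_+^\tau$.

*Proof* If $\mu(y)\le\frac12$, then $C$ contains a ball of fixed radius about $y$. Convexity along the line from $x$ through $y$ gives
$$h(y)-h(x)\le K\|x-y\|,\tag6$$
which implies both claims. So let $\mu(y)>\frac12$.

(a) Here $\mu(x)>\frac12$. Let $\Psi(\nu)$ be the supremum of $(h(p)-h(x))_+/\|p-x\|$ over all $p\in C\setminus\{x\}$ with $\mu(x)-\mu(p)\ge\nu\|p-x\|$, and zero if there is no such $p$. Given such a point, put
$$\mathbf n=\frac{p-x}{\|p-x\|},\qquad\ell=\max\{\|p-x\|,(\nu/H)^{1/\alpha}\},\qquad p_1=x+\ell\mathbf n.$$
Convexity gives $\langle\nabla\mu(x),\mathbf n\rangle\le-\nu$, so $\mu(p_1)\le\mu(x)$ by (4). Hence $p_1\in C$ and $\ell\le\frac12$. The difference quotient at $p$ is at most the one at $p_1$, which is at most $Q\ell^{\tau-1}$. Thus $\Psi(\nu)\le K$ for $\nu\ge\frac14$.

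For $\nu<\frac14$, let $p_2=(1-8\nu\ell)p_1$. Then $\|p_2-p_1\|\le4\nu\ell\le\ell$ and
$$\mu(x)-\mu(p_2)\ge4\nu\ell\ge2\nu\|p_2-x\|.$$
Therefore $h(p_1)-h(x)\le(1+4\nu)\ell\,\Psi(2\nu)+Q(4\nu\ell)^\tau$. Dividing by $\ell$ gives
$$\Psi(\nu)\le(1+4\nu)\Psi(2\nu)+K\nu^{-\gamma_0}.$$
Iterate this until the argument reaches $\frac14$. The product of the factors is bounded and $\gamma>(\gamma_0)_+$, so $\Psi(\nu)\le K\nu^{-\gamma}$.

(b) Put $d=\|x-y\|>0$, $\kappa=\kappa(d)$ and $\epsilon=(\mu(y)-\mu(x))_++\kappa d\le Kd$. By (5), it suffices to bound $h(y)-h(x)$ by $K\epsilon^\tau+K\kappa^{-\gamma}d$. This is trivial if $\epsilon\ge\frac12$. Otherwise $p=(1-2\epsilon)y$ satisfies
$$\|p-y\|\le\epsilon,\qquad\|p-x\|\le Kd,\qquad\mu(x)-\mu(p)\ge\kappa d.$$
Apply (a) to $x,p$ and Hölder continuity to $p,y$. $\square$

## 3 The ergodic algorithm and its convergence

**Assumption 1**

(a) $C$ is a $C^{1,\alpha}$ body, where $0<\alpha\le1$.

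(b) $f$ vanishes on the diagonal and is pseudo-monotone and concave-convex.

(c) $f$ is $\tau$-Hölder with constant $Q$, where $0<\tau<1$.

**Algorithm 1** Take $x^1\in C$ and positive steps $\lambda_n$. Compute $x^{n+1}$ by (1) and $z^n$ by (2).

The next lemma is where concavity in the first argument improves the exponent.

**Lemma 2** Let Assumption 1 hold and let $x,p,y\in C$.

(a) If $f(x,p)\le0$, then
$$-f(p,y)\le(-f(x,y))_++K(\|x-p\|+\|p-y\|)^\vartheta.$$

(b) If $\mu(x)\ge\mu(p)>\mu(y)$, then
$$-f(p,y)\le\frac{\mu(p)-\mu(y)}{\mu(x)-\mu(y)}\Big((-f(x,y))_++K\|x-p\|^\vartheta\Big)+K\|p-y\|^\vartheta.$$

*Proof* (a) We may assume that $d=\|x-p\|+\|p-y\|>0$. Put $\kappa=\kappa(d)$. If $\mu(p)-\mu(x)\le\kappa d$, apply Lemma 1(b) to $-f(\cdot,y)$ and use (5).

Otherwise let $p_1=p+c\kappa(y-p)$, where $c\in(0,1]$ is fixed so that $c\mu$ is $\frac12$-Lipschitz. Then
$$\mu(p_1)-\mu(x)\ge\tfrac12\kappa d\ge\tfrac12\kappa\|x-p_1\|.$$
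Lemma 1(a), applied to $-f(\cdot,p)$, gives
$$f(p_1,p)\le f(x,p)+K\kappa^{-\gamma}d\le K\kappa d^\vartheta.$$
As in Minty's lemma, convexity yields
$$0=f(p_1,p_1)\le(1-c\kappa)f(p_1,p)+c\kappa f(p_1,y),$$
so $f(p_1,y)\ge-Kd^\vartheta$. Finally, $|f(p,y)-f(p_1,y)|\le Q(\kappa d)^\tau=Qd^\vartheta$.

(b) If $\mu(p)\le\frac12$, apply (6) to $f(p,\cdot)$. Otherwise put $\hat x=\mu(x)p/\mu(p)$ and $\hat y=\mu(y)p/\mu(p)$. These points of $C$ have the same gauges as $x$ and $y$. Also $\|\hat x-x\|\le K\|x-p\|$ and $\|\hat y-y\|\le K\|p-y\|$. By Lemma 1(b),
$$-f(\hat x,y)\le-f(x,y)+K\|x-p\|^\vartheta,\qquad-f(\hat y,y)\le K\|p-y\|^\vartheta.$$
The point $p$ is the convex combination of $\hat x$ and $\hat y$ in which $\hat x$ has the weight displayed in (b). Concavity of $f(\cdot,y)$ completes the proof. $\square$

For the iterates, write
$$e_n=-f(x^n,x^{n+1}),\qquad s_n=\|x^{n+1}-x^n\|,\qquad\rho_n=\mu(x^n)-\mu(x^{n+1}).$$
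The optimality condition for (1) is
$$\langle x^n-x^{n+1},y-x^{n+1}\rangle\le\lambda_n(f(x^n,y)+e_n)\quad\forall y\in C.\tag7$$
It implies $s_n^2\le\lambda_ne_n$ and
$$\|x^{n+1}-y\|^2\le\|x^n-y\|^2+2\lambda_nf(x^n,y)+2\lambda_ne_n\quad\forall y\in C.\tag8$$

**Lemma 3** Let Assumption 1 hold.

(a) There is $K_0\ge1$ such that $s_n>K_0\lambda_n$ implies $\rho_n\ge s_n$.

(b) Let $I$ be a set of $N$ consecutive indices on which $\Lambda/2<\lambda_n\le\Lambda\le\frac12$. Then
$$\sum_{n\in I}\lambda_ne_n\le K\log(1/\Lambda)\,\big(\Lambda^\vartheta+N\Lambda^{1+\vartheta}\big).$$

*Proof* (a) Suppose that $p\in C$ and a unit vector $\mathbf n$ satisfy $\max_{y\in C}\langle\mathbf n,y-p\rangle=0$. Then $p\in\partial C$ and $\mathbf n$ is the outer normal at $p$. Hence $\langle\nabla\mu(p),\mathbf n\rangle=\|\nabla\mu(p)\|\ge2$, because $\langle\nabla\mu(p),p\rangle=1$. By compactness, $\langle\nabla\mu(p),\mathbf n\rangle\ge1$ whenever that maximum is small enough.

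For $p=x^{n+1}$ and $\mathbf n=(x^n-x^{n+1})/s_n$, the maximum is at most $Q\lambda_n/s_n$ by (7). Convexity of $\mu$ now gives (a).

(b) Call $n\in I$ *slow* if $s_n\le K_0\Lambda$, and *fast* otherwise. By (a) and the Lipschitz continuity of $\mu$,
$$s_n\le\rho_n+K\Lambda\quad(n\in I),\qquad\text{so}\qquad\sum_{n\in I}s_n\le1+KN\Lambda.\tag9$$
For slow $n$, (7) gives
$$-f(x^n,y)\le e_n+2K_0\|y-x^{n+1}\|.\tag{10}$$
Put $k=1+\lceil(1+1/\tau)\log_2(1/\Lambda)\rceil$. Call $n$ *good* if it is slow and $e_n\le K_1k\Lambda^\vartheta$, and *bad* otherwise. The constant $K_1$ is fixed in the next paragraph.

We claim that every bad index has $\rho_n>\Lambda^{1/\tau}$, and that any $k$ consecutive bad indices include a fast one. A fast index has $\rho_n>\Lambda$. A slow index with $\rho_n\le\Lambda^{1/\tau}$ has $e_n\le K\Lambda^\vartheta$ by Lemma 1(b), so it is good if $K_1$ is large. If $n-1$ and $n$ are both bad and slow, then Lemma 2(b) and (10) give
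$$e_n\le\frac{\rho_n}{\rho_{n-1}+\rho_n}e_{n-1}+K\Lambda^\vartheta.$$
The factor is at most $\min\{1,\frac12\sqrt{\rho_n/\rho_{n-1}}\}$. At the last of $k$ consecutive bad slow indices we would therefore have
$$e_n\le2^{1-k}\Lambda^{-1/(2\tau)}Q+Kk\Lambda^\vartheta\le Kk\Lambda^\vartheta.$$
For large $K_1$ this index is good, a contradiction. The claim follows.

Now let $n$ be bad, and let $j,\dots,n$ be the longest run of bad indices in $I$ that ends at $n$. Put $L=\rho_j+\dots+\rho_n$. Each fast index contributes at least $\Lambda$ to $L$, so the claim gives $(n-j+1)\Lambda\le k(L+\Lambda)$. By (9),
$$s_j+\dots+s_n\le Kk(L+\Lambda).$$

Suppose first that $j-1\in I$, so that $j-1$ is good. Lemma 2(a) for $x^{j-1},x^j,x^{n+1}$, together with (10), gives
$$-f(x^j,x^{n+1})\le Kk(L+\Lambda)^\vartheta.$$
Lemma 2(b) for $x^j,x^n,x^{n+1}$ then gives
$$e_n\le Kk\frac{\rho_n}L(L+\Lambda)^\vartheta+Ks_n^\vartheta\le Kk\Lambda^{\vartheta-1}(s_n+\Lambda).\tag{11}$$
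Here we used $(a+\Lambda)^\vartheta\le\Lambda^{\vartheta-1}(a+\Lambda)$ for $a\ge0$, and $\rho_n\le\min\{L,Ks_n\}$. The last bound in (11) also holds for good indices.

Suppose next that $j$ is the first index of $I$. Since $f$ is bounded, Lemma 2(b) gives $e_n\le K\rho_n/L+Ks_n^\vartheta$. Along this one run,
$$\sum_n\frac{\rho_n}{\rho_j+\dots+\rho_n}\le1+\log(1/\rho_j)\le Kk.$$

Summing these bounds and using (9), we obtain $\sum_Ie_n\le Kk\Lambda^{\vartheta-1}(1+N\Lambda)$. Multiplying by $\Lambda$ proves (b). $\square$

**Theorem 1** Let Assumption 1 hold. Suppose that $\{\lambda_n\}$ is nonincreasing, $\sum\lambda_n=\infty$, and $\sum\lambda_n^q<\infty$ for some $q<1+\theta$. Then $\{z^N\}$ converges to a solution of $EP(f,C)$, and
$$\max_{y\in C}\,(-f(z^N,y))=O(1/\Sigma_N).$$

*Proof* **Step 1.** *The series $\sum\lambda_ne_n$ converges.* Choose $\gamma$ so that $q<1+\vartheta$. For $\Lambda=2^{-i}$ with $i\ge1$, the indices with $\Lambda/2<\lambda_n\le\Lambda$ are consecutive. Summing Lemma 3(b) over $i$ bounds the series, apart from finitely many terms, by $O(1+\sum\lambda_n^q)$.

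**Step 2.** *Every cluster point of $\{z^N\}$ lies in $S$.* Sum (8) and use the concavity of $f(\cdot,y)$. This gives $f(z^N,y)\ge-O(1/\Sigma_N)$, uniformly in $y$.

**Step 3.** *There is only one cluster point.* We use the classical argument of [4, 10]. For $p\in S$, pseudo-monotonicity gives $f(x^n,p)\le0$. By (8) and Step 1, $\|x^n-p\|$ converges. If $p$ and $p'$ are cluster points of $\{z^N\}$, then $\langle x^n,p-p'\rangle$ converges, and its weighted averages have the same limit. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. $\square$

## 4 Divergence beyond the critical exponent

Write points of $\mathbb R^4$ as $x=(\bar x,v)$ with $\bar x=(t,w,u)$, and take $A=I$. Let $\omega$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\omega(1)=3$. Define
$$C=\{|w|^{1+\alpha}+\omega(t-1)+\omega(|u|-1)+\omega(|v|-1)\le t\}.\tag{12}$$
This is a $C^{1,\alpha}$ body, and its boundary is $C^\infty$ when $\alpha=1$. On $C$ we have $t\ge|w|^{1+\alpha}$ and $|u|,|v|\le2$. The part of $C$ with $|v|\le1$ is a product $C_0\times[-1,1]$.

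Throughout this section, fix $x^1\in C_0\times[-1,1]$ and steps such that
$$\{\lambda_n\}\text{ is nonincreasing},\qquad\lambda_n\to0,\qquad\sup_N\lambda_N^\theta\Sigma_N=\infty.\tag{13}$$

Let $\mathcal F$ be the class of Lipschitz, monotone, concave-convex bifunctions on $C$ that vanish on the diagonal and have the following property: $f(x,y)$ does not increase when the last coordinate of $y$ is projected onto $[-1,1]$. This class is closed under addition, and for $f\in\mathcal F$ all iterates satisfy $|v|\le1$. If $\varphi$ is convex and Lipschitz on $\mathbb R^3$, then
$$[\varphi](x,y)=\varphi(\bar y)-\varphi(\bar x)$$
belongs to $\mathcal F$. We shall use three observations.

**(F1)** Each fixed iterate depends continuously on $f$ in the uniform norm. This holds because the subproblems are strongly convex.

**(F2)** If $f$ is $L$-Lipschitz, then $s_n\le L\lambda_n$ and $e_n\le L^2\lambda_n$.

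**(F3)** Let $f\in\mathcal F$, and let $\varphi\ge0$ vanish at $\bar p$ for some solution $p$ of $EP(f,C)$. Then the iterates for $f+[\varphi]$ satisfy $\liminf\varphi(\bar x^n)=0$. This follows by summing (8) with $y=p$ and using (F2).

Call $f\in\mathcal F$ *prepared* if there is an open ball $U\subset\mathbb R^3$, centred on the segment $\{(0,0,u):|u|<1\}$, such that every $x\in C$ with $\bar x\in U$ is a solution. For such $x$, monotonicity shows that $f(x,\cdot)$ attains its minimum $0$ at all points of $C$ over $U$. Consequently, a step that starts and ends over $U$ is unchanged when $f$ is added to the bifunction.

**Lemma 4** Let $f$ be prepared, and let $\varsigma\in\{-1,1\}$, $\varepsilon_0>0$ and $N_0\ge1$. There are a prepared $\tilde f$ with $\|\tilde f-f\|_\tau<\varepsilon_0$ and an index $N>N_0$ such that the averages for $\tilde f$ satisfy $\varsigma\,v(z^N)>\frac12$.

*Proof* **Step 1.** *Two small potentials bring the iterate into position.*

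Shrink $U$ so that $|t|,|u|<1$ on it. Fix a small $\varrho>0$. By (F2), there is $n'$ such that all steps from $n'$ on are shorter than $\varrho/4$, for every $f+[\varphi]$ with $\varphi$ being $2$-Lipschitz. We also require $2\lambda_{n'}<\varrho/4$.

Choose a closed ball $T$ of radius $\varrho$, with centre $a=(\varrho/2,0,a_u)$, such that $\bar x^{n'}\notin T$ and the concentric closed ball of radius $2\varrho$ lies in $U$. This is possible because, for small $\varrho$, there are two disjoint candidates. Put
$$f_1=f+[\varepsilon_1\operatorname{dist}(\cdot,T)],$$
with $\varepsilon_1\in(0,1]$ so small that $\bar x^{n'}\notin T$ still holds. All points of $C$ over $T$ solve $EP(f_1,C)$.

By (F3), there is a first iterate from $n'$ on that lies within distance $\varrho$ of $T$. It lies outside $T$, so the next step moves it towards $a$. We obtain an iterate $\bar x^{n''}\in U$ with $t>0$. We assume that its coordinate $u$ is at least $a_u$; the other case is symmetric.

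Put $\ell=\varrho/32$, and translate $u$ so that $a_u=4\ell$. Now $|u|\le3$ on $C$. Define
$$J=\{(0,0,u):-4\ell\le u\le0\},\qquad\Omega=\{\bar x\in U:t>0,\ u>0\}.$$
The $\varrho/4$-neighbourhood of $J$ lies in $\operatorname{int}T$. Put
$$f_2=f_1+[\varepsilon\operatorname{dist}(\cdot,J)],$$
with $\varepsilon\in(0,1]$ so small that $\bar x^{n''}\in\Omega$ still holds.

Suppose that $n\ge n''$ and $\bar x^n\in\Omega\setminus\operatorname{int}T$. The minimizer over $\mathbb R^3$ of
$$\lambda_n\varepsilon_1\operatorname{dist}(\bar y,T)+\lambda_n\varepsilon\|\bar y\|+\tfrac12\|\bar y-\bar x^n\|^2$$
lies in the triangle with vertices $\bar x^n,a,0$, since projection onto this triangle increases none of the three terms. It is within $2\lambda_n$ of $\bar x^n$, so it is not $0$. Hence it lies in $\Omega\cap C_0$. As $\operatorname{dist}(\bar y,J)=\|\bar y\|$ on $\Omega$, it is the next iterate for $f_2$.

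By (F3), some iterate for $f_2$ therefore satisfies
$$x^\circ:=\bar x^{n_1}\in\Omega\cap\operatorname{int}T.$$
Put $M=4\|x^\circ\|/t(x^\circ)\ge4$. From now on, the constants $K$ may depend on the choices made so far, but not on the parameters $r,c,\eta$ introduced below.

**Step 2.** *A bifunction $R$ whose iterates run through a cycle.*

For small $r>0$, put $\delta=r^{\theta/\tau}$ and
$$\nu=3\delta/r\quad\text{if }\gamma_0>0,\qquad\nu=1/M\quad\text{if }\gamma_0\le0.$$
Since $1<\theta/\tau<1+\alpha$, for small $r$ we have
$$r^{1+\alpha}\le3\delta\le\nu r\le r/M,\qquad\nu^{\gamma_0}\delta^{1+\tau}\le Kr^2.\tag{14}$$
The last inequality follows from $\theta=\Theta((\gamma_0)_+)$.

Let $P$ be the tetrahedron with vertices
$$a_0=0,\qquad a_1=(Mr,0,0),\qquad a_2=(\nu r,r,0),\qquad a_3=-a_1-a_2-(0,0,4\ell).$$
The first three lie in $C_0\cap T$, and the centroid is $o=(0,0,-\ell)$. The barycentric coordinates $p_0,\dots,p_3$ are $K/r$-Lipschitz. For $i=0,1,2$, with $i+1$ read modulo $3$, set
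$$h_i=(2p_i-1)_+,\qquad g_i=\max\{p_i,\tfrac12(1-p_{i+1})\}.$$
On $P\times P$ define $B=B_0+B_1+B_2$, where
$$B_i(x,y)=h_i(x)\big(g_i(y)-g_i(x)-\tfrac12\big)+\min\{p_i(x),\tfrac12\}\,h_i(y).$$

On $P$ we have $h_i=(2g_i-1)_+$. It follows that $B_i$ is monotone and vanishes on the diagonal. Its first term equals $h_i(x)(g_i(y)-1)-\frac12h_i(x)^2$, and $g_i\le1$, so $B_i$ is concave-convex. Moreover,
$$B(a_i,y)-B(a_i,a_{i+1})=g_i(y)+\tfrac12h_i(y)\ge\tfrac12(1-p_{i+1}(y)).\tag{15}$$

For $c>0$, extend $crB$ by a sup-inf convolution, as is done for saddle functions in [2]:
$$R(x,y)=\max_{x'\in P}\min_{y'\in P}\{crB(x',y')-\varepsilon\|\bar x-x'\|+\varepsilon\|\bar y-y'\|\}.$$
This function is concave-convex and $\varepsilon$-Lipschitz in each variable. By Proposition 1, the maximum and the minimum commute. This gives $R(x,x)=0$ and, with the monotonicity of $B$, the monotonicity of $R$. Thus $R\in\mathcal F$. As $r\to0$, $R$ converges uniformly to $[\varepsilon\operatorname{dist}(\cdot,J)]$.

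Call a ray $\{a_1+d\mathbf n:d\ge0\}$ *admissible* if $\|\mathbf n\|=1$, $\mathbf n_t\ge3/M$ and $\mathbf n_u\ge0$. We claim that there is a constant $K_*$ such that, for $c\le\varepsilon/K_*$, a step of size $\lambda$ for $R$ obeys the following rules.

**(R1)** A point of an admissible ray with $d\ge K_*c\lambda$ moves to $a_1+(d-\varepsilon\lambda)_+\mathbf n$.

**(R2)** A point of an admissible ray with $K_*(d+r)\le c\lambda$ moves to $a_2$.

**(R3)** If $K_*r\le c\lambda$, then $a_i$ moves to $a_{i+1}$, for $i=0,1,2$ modulo $3$.

To prove them, put $H_i(\bar y)=\min_{y'\in P}\{crB(a_i,y')+\varepsilon\|\bar y-y'\|\}$. Since $crB$ is $Kc$-Lipschitz, $R(x,y)=H_i(\bar y)$ when $\bar x=a_i$. For an admissible ray we have $\langle\mathbf n,a_1-a_j\rangle\ge r$ for all $j\ne1$. Hence
$$\langle\mathbf n,a_1-x'\rangle\ge r(1-p_1(x'))\quad\forall x'\in P.\tag{16}$$
If $\bar x=a_1+d\mathbf n$, this gives $\|\bar x-x'\|\ge d+r(1-p_1(x'))$. On the other hand, $|B(x',y')-B(a_1,y')|\le K(1-p_1(x'))$. So the maximum defining $R$ is attained at $a_1$, and $R(x,y)=H_1(\bar y)-\varepsilon d$.

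Let $Kc\le b\le\varepsilon$. By (16),
$$crB(a_1,y')\ge-Kcr(1-p_1(y'))\ge b\langle\mathbf n,y'-a_1\rangle.$$
Therefore $b\langle\mathbf n,\bar y-a_1\rangle\le H_1(\bar y)\le\varepsilon\|\bar y-a_1\|$. Thus $b\mathbf n\in\partial H_1(a_1)$, and $\varepsilon\mathbf n$ is a subgradient of $H_1$ all along the ray. This proves (R1).

Next let $\xi\in\mathbb R^3$ have $\xi_u\ge0$. For every $y'\in P$,
$$\langle\xi,y'-a_{i+1}\rangle\le Kr\|\xi\|(1-p_{i+1}(y')).$$
By (15), $\xi\in\partial H_i(a_{i+1})$ as soon as $\|\xi\|\le c/K$ for a suitable $K$. Taking $\xi=(\bar x-a_{i+1})/\lambda$ proves (R2) and (R3).

**Step 3.** *A bifunction $W$ that preserves the cycle and moves $v$.*

Define the affine functions
$$\sigma=\frac{u+\ell/2}4-\frac t\delta,\qquad\phi=\frac{3\nu w-t}{\nu r}-1,\qquad\psi=\frac{6\nu w-5t}{\nu r}-1.$$
Note that $\sigma\le1-t/\delta\le1$ on $C$. Put
$$g=\max\Big\{\sigma,\ \frac r\delta\Big(\frac{|v-\varsigma|}3-1\Big)\Big\},\qquad\Phi=\sigma_++\psi_++(\phi-1)_+,$$
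$$\zeta=\min\{1,\phi_+\},\qquad E=\min\{\sigma_+,(-\psi)_+\}.$$
On $C$ we have $g_+=\sigma_+$, $-r/\delta\le g\le1$ and $0\le\zeta,E\le1$. For $\eta>0$, let
$$W(x,y)=\eta\big\{\sigma_+(x)(g(y)-g(x))+\Phi(y)-\Phi(x)-\zeta(x)E(y)\big\}.$$

We check that $W\in\mathcal F$. If $\sigma>0$ and $\phi>0$, then $t<\delta$, so $\psi=2\phi+1-3t/(\nu r)>0$ by (14). Hence $\zeta E=0$, and $W$ vanishes on the diagonal. Monotonicity follows from $\sigma_+=g_+$ and $\zeta,E\ge0$. Convexity in $y$ follows from the identity
$$\Phi-\zeta(x)E=(1-\zeta(x))(\sigma_++\psi_+)+\zeta(x)(\sigma_++\psi)_++(\phi-1)_+.\tag{17}$$
Concavity in $x$ follows by writing the terms of $W/\eta$ that depend on $x$ as
$$(g(y)-1)\sigma_+-\sigma_+^2-\psi_+-E(y)\phi_+-(1-E(y))(\phi-1)_+.$$
The remaining conditions in the definition of $\mathcal F$ are immediate.

We next estimate $\|W\|_\tau$. A function with oscillation $D$ and Lipschitz constant $L$ has $\tau$-Hölder constant at most $D^{1-\tau}L^\tau$. The functions $\sigma_+,g,\zeta,E$ are $K/\delta$-Lipschitz, so the terms built from them contribute at most $K\eta r\delta^{-1-\tau}$.

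The functions $\psi_+$ and $(\phi-1)_+$ are $K/(\nu r)$-Lipschitz. Because $t\ge|w|^{1+\alpha}$ on $C$, they are bounded by $K\nu^{(1+\alpha)/\alpha}/(\nu r)$. They therefore contribute at most $K\eta\nu^{\gamma_0}/r$. By (14),
$$\|W\|_\tau\le K\eta r\delta^{-1-\tau}=Kb\,r^{-\theta},\qquad\text{where }b:=\frac{\eta\ell r}{24\,\delta}.\tag{18}$$

Finally, we record three properties of the sections of $W$.

**(W1)** If $\Phi(x)=0$, then $W(x,\cdot)\ge0$, with equality wherever $\Phi=0$. The function $\Phi$ vanishes at $a_2$ and near $o$. It also vanishes at all points of $C$ over an admissible ray, since there $t\ge Mr$ and $\nu|w|\le t/3$.

**(W2)** If $\bar x=a_2$, then $\zeta(x)=1$. By (17), $W(x,y)=0$ also when $\bar y=a_0$.

**(W3)** If $\bar x=a_0$, then $\zeta(x)=0$ and $\sigma_+(x)=\ell/8$. Hence, up to an additive constant, $W(x,y)\ge b\,|v(y)-\varsigma|$, with equality when $\bar y=a_1$.

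So adding $W$ does not change the motion of $\bar x$ in (R1)–(R3). It leaves $v$ fixed, except that a step from $a_0$ moves $v$ towards $\varsigma$ by $\min\{\lambda b,|v-\varsigma|\}$.

**Step 4.** *The bifunction $\tilde f=f_1+R+W$ has the required properties.*

For $n\ge n_1$, put $d_n=\|x^\circ\|-\varepsilon\sum_{n_1\le i<n}\lambda_i$. Let $n_2$ be the last index with $d_n>0$. Fix $c\le\varepsilon/K_*$ with $K_*c\lambda_{n_2}<d_{n_2}$.

By (13), we may let $N\to\infty$ along a sequence on which $\lambda_N^\theta\Sigma_N\to\infty$. Set $r=c\lambda_N/K_*$, and choose $\eta$ so that $b=60/\Sigma_N$. Then $r\to0$, and $\|W\|_\tau\to0$ by (18). Thus $\tilde f\to f_2$ uniformly. Also $\|\tilde f-f\|_\tau<\varepsilon_0$ for large $N$, provided that $\varepsilon_1$ and $\varepsilon$ were chosen small enough in Step 1.

By (F1), the iterate $\bar x^{n_1}$ for $\tilde f$ tends to $x^\circ$. For large $N$ it therefore lies in $T$ and on an admissible ray. All the steps described below start and end over $T$, so $f_1$ does not affect them.

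By (R1), the iterates follow the ray, and $\bar x^{n_2+1}$ lies on it at distance $o(1)$ from $a_1$. By (R2), $\bar x^{n_2+2}=a_2$. By (R3), the iterates then run through $a_0,a_1,a_2,a_0,\dots$ up to time $N$.

Every third step starts at $a_0$. Since the steps are nonincreasing, the sizes of these steps up to time $n$ add up to at least $(\Sigma_n-\Sigma_{n_2+2})/3$. So $v(x^{n+1})=\varsigma$ once $\Sigma_n\ge\Sigma_{n_2+2}+\Sigma_N/10$. The indices $n\le N$ with $v(x^n)\ne\varsigma$ thus have total weight at most $\Sigma_N/10+O(1)$. It follows that
$$\varsigma\,v(z^N)\ge\tfrac45-o(1)>\tfrac12.$$

It remains to show that $\tilde f$ is prepared. If $\bar x$ is close to $o$, then $\bar x\in P\cap T$, all $p_i(\bar x)<\frac12$, and $\Phi(x)=0$. Hence $f_1(x,\cdot)$, $R(x,\cdot)$ and $W(x,\cdot)$ are nonnegative, and $x$ is a solution. $\square$

**Theorem 2** Let $0<\tau<1$ and $0<\alpha\le1$. Let $C$ be the body (12), and let $x^1\in C$ have $|v|\le1$. Let $\{\lambda_n\}$ be a nonincreasing positive null sequence with $\sup_N\lambda_N^\theta\Sigma_N=\infty$; this holds in particular if $\sup_nn\lambda_n^{1+\theta}=\infty$. Then there is a monotone bifunction satisfying Assumption 1 for which the averages of Algorithm 1, with $A=I$, do not converge.

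*Proof* The bifunction $f^{(0)}=0$ is prepared. Apply Lemma 4 repeatedly with alternating signs. We obtain prepared bifunctions $f^{(k)}$ and indices $N_1<N_2<\cdots$ such that the averages for $f^{(k)}$ satisfy $(-1)^kv(z^{N_k})>\frac12$.

By (F1), this inequality persists within some uniform distance $\epsilon_k>0$ of $f^{(k)}$. Choose each increment $f^{(k+1)}-f^{(k)}$ so small that its Hölder constant is below $2^{-k}$ and its uniform norm is below $2^{-k-1}\min_{1\le j\le k}\epsilon_j$.

The limit $f$ is $\tau$-Hölder, monotone, concave-convex and zero on the diagonal. It has a solution by Proposition 1. Its averages satisfy $(-1)^kv(z^{N_k})>\frac12$ for every $k$, so they diverge. $\square$

**Remark 1** If $\sum\lambda_n^q=\infty$ for some $q>1+\theta$, then $\sup_n n\lambda_n^{1+\theta}=\infty$. Together, the two theorems therefore identify $1+\theta$ as the critical exponent. Since $\theta\to\tau$ as $\alpha\to0$, Theorem 2 also shows that no exponent above $1+\tau$ can be valid on all compact convex sets.

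Taking $\alpha=1$ gives the threshold for power steps on smooth bodies.

**Corollary 1** Let $\lambda_n=n^{-\beta}$ with $0<\beta\le1$, and put
$$\beta_*=\begin{cases}\dfrac{2-\tau}{2(1+\tau-\tau^2)},&0<\tau\le\frac12,\\[2ex]\dfrac{1+\tau}{1+3\tau},&\frac12\le\tau<1.\end{cases}$$
If $\beta>\beta_*$, then under Assumption 1 with $\alpha=1$ the averages converge to a solution, and $\max_y(-f(z^N,y))=O(1/\Sigma_N)$. If $\beta<\beta_*$, then they diverge for some monotone, concave-convex, $\tau$-Hölder bifunction on a convex body in $\mathbb R^4$ with $C^\infty$ boundary.

## 5 Conclusion

For the ergodic auxiliary problem method without splitting, with nonincreasing steps on $C^{1,\alpha}$ bodies, Hai's exponent $2/(2-\tau)$ can be raised to any number below $1+\theta$ and to no number above it. In the worst case, smoothness of the boundary helps only until $\alpha$ reaches $\min\{1,(1-\tau)/\tau\}$. We have not decided the endpoint $q=1+\theta$, nor whether the counterexample needs four dimensions.
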